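# THE FOUR STANDARD CCSA METHODS WITH BOUNDED ASYMPTOTE DISTANCES ARE NOT MESH INDEPENDENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Svanberg's conservative convex separable approximation (CCSA) methods are meant for problems with very many variables. We determine how the worst-case number of outer iterations of his four methods depends on the number $n$ of variables, when second derivatives on $[-1,1]^n$ are bounded by $L$ in the maximum norm. Let the asymptote distances lie in $[\sigma_{\min},R\sigma_{\min}]$, where $\sigma_{\min}\le1$, and let the initial optimality gap be at most $\Delta\le L$. For $n$ above an absolute constant and $\varepsilon$ below a constant times $\min\{\Delta,L\sigma_{\min}\}$, the best choice of parameters needs $\Theta((1+n/R^2)L\Delta/\varepsilon^2)$ iterations in the worst case to reach an $\varepsilon$-stationary point. The lower bound holds with one constraint, even if the parameters are chosen with full knowledge of the problem. The upper bound is attained by an explicit rule, and is independent of $n$ when $R=\sqrt n$. Smaller lower bounds, still unbounded in $n$, are proved for convex problems.

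**Key words.** nonlinear programming, method of moving asymptotes, lower complexity bounds, mesh independence

**AMS subject classifications.** 65K05, 90C30, 90C60

## 1. Introduction.

The aim of this paper is to find out whether the convergence theorem for CCSA methods can be made uniform in the number of variables. In these methods, introduced by Svanberg [14], every function is replaced by a convex separable approximation. Its curvature is governed by one parameter $\rho_i$ per function and one parameter $\sigma_j$ per variable. A step is accepted if no approximation underestimates its function at the new point. Theorem 7.1 of [14] shows that the iterates approach the set of Karush–Kuhn–Tucker (KKT) points. Its proof assumes that the $\sigma_j$ stay in a fixed compact interval of positive numbers.

To compare different values of $n$, one must decide how to measure smoothness. Structural optimization suggests the maximum norm. Let $K(x)=\sum_j(2+x_j)K_j$ be a nonsingular stiffness matrix, with $K_j\succeq0$ and $|x_j|\le1$. Then the compliance $f(x)=b^TK(x)^{-1}b$ satisfies $d^T\nabla^2f(x)d\le2f(x)\|d\|_\infty^2$ on every mesh. The importance of $L^\infty$ differentiability in this field is stressed by Blank and Rupprecht [4]. Under such a bound, the Frank–Wolfe method on a box has iteration bounds that do not depend on $n$; see [10] and [12].

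We show that the four methods of [14] have no such bounds while the interval for the $\sigma_j$ is fixed. If its endpoints have ratio $R$, the loss is a factor of exact order $1+n/R^2$, in the parameter range stated in the abstract. No rule for $\rho_i$ and $\sigma_j$ avoids this loss, even if inner iterations are free. With the rule suggested in [14], the loss is at least of order $n$, however small the lower safeguard on $\sigma_j$ is made.

Related majorization methods are analyzed in [2], [5], and [16], with Euclidean smoothness constants. The last of these gives $O(\varepsilon^{-2})$ bounds for Lipschitz gradients. The Euclidean lower bound $\Omega(L\Delta/\varepsilon^2)$ of [7] contains no factor $n$. The effect of the norm on gradient methods is discussed in [3], and [11] gives dimension-dependent lower bounds for constant step sizes. Salazar de Troya et al. [13] remove a different mesh dependence of the method of moving asymptotes (MMA) by accounting for element volumes. On a uniform mesh, volume weights only rescale the $\rho_i$, so they do not affect our results. We know of no earlier bound that grows with $n$ and covers every parameter choice in these methods.

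Our main example hides a long track in a space of fixed dimension. Paths and channels of this general kind appear in the oracle lower bounds of [15], [6], and [19], and the use of a fractal arc goes back to Whitney [18]. Here the track must also confine a method that knows where it leads.

Sections 2 and 3 describe the problems and the methods. The upper bound is proved in section 4 and the matching lower bound in section 5. Section 6 treats two convex problems.

## 2. Considered problems and a measure of stationarity.

Let $X=[-1,1]^n$. We use the formulation (2.3) of [14] without quadratic penalties:

$$
\begin{aligned}
&\text{minimize} && f_0(x)+a_0z+\textstyle\sum_{i=1}^m c_iy_i\\
&\text{subject to} && f_i(x)-a_iz-y_i\le0,\quad i=1,\dots,m,\\
&&& x\in X,\quad y\ge0,\quad z\ge0.
\end{aligned}\tag{2.1}
$$

Here the $f_i$ are $C^2$, $a_0>0$, $c_i>0$, $a_i\ge0$, and $a_ic_i>a_0$ whenever $a_i>0$. Write $f=(f_0,\dots,f_m)$. By linear programming duality, eliminating $y$ and $z$ leaves the objective $F(x)=P(f(x))$, where

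$$P(t)=t_0+\max\Big\{\sum_{i\ge1}\lambda_it_i:\ 0\le\lambda_i\le c_i,\ \sum_{i\ge1}a_i\lambda_i\le a_0\Big\}.$$

The function $P$ is sublinear and nondecreasing in each argument. Let $F^*=\min_XF$.

We call the problem *$L$-smooth* if there are numbers $L_i>0$ with $P(L_0,\dots,L_m)\le L$ and

$$|d^T\nabla^2f_i(x)d|\le L_i\|d\|_\infty^2\qquad(x\in X,\ d\in\mathbb R^n).$$

As is customary for composite problems (compare [8]), stationarity is measured by the decrease available in the linearized problem:

$$\chi(x)=F(x)-\min_{x+d\in X}P\big(f(x)+\nabla f(x)d\big).$$

This number vanishes exactly at the $x$-parts of KKT points. If all $f_i$ are convex, then $\chi(x)\ge F(x)-F^*$. If $m=0$, it is the sum of residuals of the form (8.3a) and (8.3b) in [14].

Unless otherwise stated, $c$ and $C$ denote positive absolute constants, whose values may change from line to line. The Euclidean norm is written $|\cdot|$.

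## 3. Considered methods and the form of a step.

Fix $0<\sigma_{\min}\le1$ and $\sigma_{\max}=R\sigma_{\min}$, where $R\ge1$. At a point $x$, the four approximations in section 5 of [14] have the form

$$g_i(x+d)=f_i(x)+\nabla f_i(x)d+\sum_jV_{ij}(d_j)+\rho_i\sum_j\omega(d_j/\sigma_j).\tag{3.1}$$

In the first three, $V_{ij}=0$, and $\omega(s)$ is $s^2/2$, $-\frac12\ln(1-s^2)$, or $1-\sqrt{1-s^2}$. In the fourth, which is MMA,

$$\omega(s)=\frac{s^2}{2(1-s^2)},\qquad V_{ij}(t)=\frac{|\partial_jf_i(x)|\,t^2}{\sigma_j-t\operatorname{sgn}\partial_jf_i(x)}.$$

The subproblem is to minimize $P(g(x+d))$ subject to $x+d\in X$ and $|d_j|\le0.9\sigma_j$. Its solution $d$ is *accepted* if $g_i(x+d)\ge f_i(x+d)$ for all $i$.

A *run* is any sequence $x^{(1)},x^{(2)},\dots$ in which every step is an accepted solution of such a subproblem, for some $\sigma\in[\sigma_{\min},\sigma_{\max}]^n$ and some $\rho_0,\dots,\rho_m>0$. Nothing is assumed about how these parameters are found. Along a run, $F$ is nonincreasing.

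**Lemma 3.1.** *Suppose that the subproblem reduces to minimizing $\sum_{i\in I}g_i$ over its box. Put*

$$\rho=\sum_{i\in I}\rho_i,\qquad\gamma_j=\sum_{i\in I}\partial_jf_i(x),\qquad\beta_j=\sum_{i\in I}|\partial_jf_i(x)|.$$

*Then $d_j$ is a nonnegative multiple of $-\gamma_j$, and*

$$|d_j|\le\sigma_{\max}^2|\gamma_j|/\rho.\tag{3.2}$$

*If $|d_j|\le\sigma_{\min}/2$ and $|x_j+d_j|<1$, then*

$$|\gamma_j|\le\big(2\rho/\sigma_{\min}^2+6\beta_j/\sigma_{\min}\big)|d_j|.\tag{3.3}$$

*Proof.* The number $d_j$ minimizes a convex function of one variable $t$ on an interval containing $0$. By (3.1), its derivative is $\gamma_j+th(t)$, where $h(t)\ge\rho/\sigma_j^2$. This gives the first two assertions.

In all four cases, $\omega'(s)/s\le2$ for $|s|\le\frac12$ and $V_{ij}'(t)/t\le6|\partial_jf_i(x)|/\sigma_j$ for $|t|\le\sigma_j/2$. Under the last assumptions the derivative vanishes at $d_j$, and (3.3) follows. □

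When $m=0$ we have $\beta_j=|\gamma_j|$, and (3.3) gives

$$|d_j|\ge\frac{\sigma_{\min}^2|\gamma_j|}{4\rho}\qquad\text{if }|d_j|\le\sigma_{\min}/12\text{ and }|x_j+d_j|<1.\tag{3.4}$$

## 4. A rule for choosing the parameters $\rho_i$ and $\sigma_j$.

Let $\kappa=1+n/R^2$. The rule below uses the quadratic approximations, the numbers $L$ and $L_i$, and the values and gradients at the current point $x$.

Let $\Pi$ be the set of vectors with entries $\pi_j=R^{-2}+(1-R^{-2})\mu_j$, where $\mu\ge0$ and $\sum_j\mu_j=1$. Define

$$N(d)=\max_{\pi\in\Pi}\sum_j\pi_jd_j^2=R^{-2}|d|^2+(1-R^{-2})\|d\|_\infty^2.$$

Then $\|d\|_\infty^2\le N(d)\le\kappa\|d\|_\infty^2$. Put $\bar L=(L,L_1,\dots,L_m)$, so that $P(\bar L)\le2L$. For $M\ge1$, let $d^M$ minimize the strictly convex function

$$\Psi_M(d)=P\big(f(x)+\nabla f(x)d+\tfrac M2N(d)\bar L\big)\quad\text{over }x+d\in X.$$

Take the first $M\in\{1,2,4,\dots\}$ with $\|d^M\|_\infty\le0.9\sigma_{\min}$. The optimality conditions for $d^M$ involve a subgradient $(2\pi_jd^M_j)_j$ of $N$, where $\pi\in\Pi$ attains the maximum in $N(d^M)$. With this $\pi$, set

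$$\sigma_j=\sigma_{\min}/\sqrt{\pi_j},\qquad\rho_i=M\bar L_i\sigma_{\min}^2.\tag{4.1}$$

**Theorem 4.1.** *On every $L$-smooth problem, the rule (4.1) generates a run with*

$$F(x^{(k)})-F(x^{(k+1)})\ge\frac{\min\{\chi(x^{(k)}),L\sigma_{\min}\}^2}{16\kappa L}.\tag{4.2}$$

*Let $F(x^{(1)})-F^*\le\Delta$ and $0<\varepsilon\le L\sigma_{\min}$. Then at most $16\kappa L\Delta/\varepsilon^2$ iterates have $\chi>\varepsilon$. If all $f_i$ are convex, at most $1+16\kappa\big(\Delta/(L\sigma_{\min}^2)+L/\varepsilon\big)$ iterates have $F-F^*>\varepsilon$.*

*Proof.* Let $D_M=F(x)-\Psi_M(d^M)$. The function $t\mapsto\Psi_M(td^M)$ is strongly convex with modulus $MLN(d^M)$, and its minimum on $[0,1]$ is at $t=1$. Hence

$$\tfrac12ML\|d^M\|_\infty^2\le D_M\le\chi(x).\tag{4.3}$$

In particular, the required $M$ exists.

Since $R^{-2}\le\pi_j\le1$, the $\sigma_j$ are admissible. With (4.1),

$$g_i(x+d)=f_i(x)+\nabla f_i(x)d+\tfrac M2\bar L_i\sum_j\pi_jd_j^2.$$

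By the choice of $\pi$, the point $d^M$ satisfies the optimality conditions for minimizing $P(g)$ over $X$. It also satisfies the move limits, so it solves the subproblem. It is accepted because $\sum_j\pi_j(d^M_j)^2=N(d^M)\ge\|d^M\|_\infty^2$. Thus $F$ decreases by at least $D_M$.

Suppose that $M=1$, and let $e=\min\{\chi(x),L\sigma_{\min}\}$. Multiply the step that defines $\chi(x)$ by $t=e/(8\kappa L)\le1$. This gives

$$D_1\ge t\chi(x)-4\kappa Lt^2\ge e^2/(16\kappa L).$$

Suppose instead that $M>1$. Convexity of $P$ gives $\Psi_M(d/2)\le\frac12F(x)+\frac12\Psi_{M/2}(d)$. The step $d^{M/2}$ was too long, so (4.3) yields $D_M\ge\frac12D_{M/2}\ge L\sigma_{\min}^2/5$. This proves (4.2), and the first count follows by summation.

In the convex case, $\chi\ge F-F^*$. Hence the gap exceeds $L\sigma_{\min}$ for at most $16\kappa\Delta/(L\sigma_{\min}^2)$ iterates. After that, its reciprocal grows by at least $1/(16\kappa L)$ in each iteration. □

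## 5. Theoretical analysis of the worst case.

**Theorem 5.1.** *There are absolute constants $n_0$ and $c>0$ with the following property. Let $n\ge n_0$, $0<\Delta\le L$, and $0<\varepsilon\le c\min\{\Delta,L\sigma_{\min}\}$. Then there is an $L$-smooth problem (2.1) with $m=1$, $f_0$ convex quadratic, $f_1\in C^\infty$, and $F(0)-F^*\le\Delta$, on which every run from $x^{(1)}=0$ satisfies*

$$\chi(x^{(k)})>\varepsilon\qquad\text{for all }k\le c\Big(1+\frac n{R^2}\Big)\frac{L\Delta}{\varepsilon^2}.$$

The example has a few single variables and a few large blocks of variables. The blocks keep $\chi$ large. The single variables have derivatives that are small, but much larger than that of any one variable in a block. A useful step for the blocks therefore moves the single variables too far to be accepted.

To keep these derivatives from vanishing, both groups are placed on long tracks. The construction uses two published results.

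* (Assouad [1].) There are an integer $D_0$ and a map $\alpha:[0,1]\to\mathbb R^{D_0}$ such that $c|s-t|^{1/2}\le|\alpha(s)-\alpha(t)|\le C|s-t|^{1/2}$.
* (Wells [17], with zero prescribed gradients.) Suppose that a function $h$ on a finite subset of a Euclidean space satisfies $|h(p)-h(q)|\le A|p-q|^2$. Then $h$ has a $C^1$ extension whose gradient is $4A$-Lipschitz and vanishes on that subset.

Let $D=3D_0$, and let $E=\{(w,w,w):w\in\mathbb R^{D_0}\}\subset\mathbb R^D$.

**Lemma 5.2.** *For every integer $J\ge1$ there is a self-avoiding nearest-neighbor path $p_0=0,p_1,\dots,p_J$ in $\mathbb Z^D$ such that*

$$|p_i|\le C\sqrt J,\qquad\operatorname{dist}(p_i,E)\le C,\qquad|i-j|\le C|p_i-p_j|^2.$$

*Proof.* Translate, rescale, and triple Assouad's map. For any positive integer $J'$, this gives $\alpha:[0,J']\to E$ with $\alpha(0)=0$ and the same type of two-sided estimate.

Round $\alpha(0),\dots,\alpha(J')$ to lattice points, and join consecutive ones by shortest lattice walks. Give the points of the $t$th walk the label $t$. Erasing loops leaves a self-avoiding path with the same endpoints. Its labels $t_i$ are nondecreasing, each label occurs at most $C$ times, and $|p_i-\alpha(t_i)|\le C$. Therefore, for $i\ne j$,

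$$|i-j|\le C(1+|t_i-t_j|)\le C|p_i-p_j|^2.$$

The second inequality also shows that $t_{i+1}-t_i\le C$. Thus the path has at least $J$ edges if $J'$ is a large enough constant multiple of $J$. Keep its first $J$ edges. □

Given a smooth $\psi:\mathbb R^D\to\mathbb R$, call a sequence $\xi^1=0,\xi^2,\dots,\xi^k$ *guided by $\psi$* if every increment $e=\xi^{i+1}-\xi^i$ satisfies $\|e\|_\infty\le1$ and each $e_j$ is a nonnegative multiple of $\partial_j\psi(\xi^i)$. Its *length* is the sum of the numbers $\|e\|_\infty$.

**Lemma 5.3.** *For every $T\ge1$ there is a $\psi\in C^\infty(\mathbb R^D)$ with $|\psi|\le CT$ and $\|\nabla^2\psi\|\le C$ such that every guided sequence of length at most $T$ has these properties:*

(a) *$|\xi^k|\le C\sqrt T$ and $\operatorname{dist}(\xi^k,E)\le C$;*

(b) *$\nabla\psi(\xi^k)$ has at most two nonzero entries, and $\frac15\le\|\nabla\psi(\xi^k)\|_1\le1$;*

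(c) *if $k\ge2$, then $\partial_j\psi(\xi^{k-1})\,\partial_j\psi(\xi^k)\ge0$ for all $j$.*

*Proof.* Let $J$ be a large constant multiple of $\lceil T\rceil$, and consider the polygon through the points $40p_i$. Divide it into maximal straight segments. For $r=4,5$, let $\mathcal T_r$ be the set of points within distance $r$ of the polygon in the maximum norm. Nonconsecutive segments are at least $40$ apart in this norm, so their tubes are disjoint.

*A function on $\mathcal T_5$.* At a corner $Q$, let $e$ and $e'$ be the incoming and outgoing unit directions. Put $a=e\cdot(\xi-Q)$ and $b=e'\cdot(\xi-Q)$. In these coordinates the two adjoining tubes lie in

$$\{a\le5,\ |b|\le5\}\cup\{|a|\le5,\ b\ge-5\}.$$

On this set define

$$\theta(a,b)=\begin{cases}\min\{a,b/5\},&b\le5,\\ \max\{\min\{a,b/5\},\,b-10\},&b\ge5.\end{cases}$$

The function $\theta$ is continuous and piecewise affine. As a function of $\xi$, its gradient is $e$, $e'/5$, or $e'$. Moreover,

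$$\theta=a\ \text{ if }a\le-1,\ |b|\le5;\qquad\theta=b-10\ \text{ if }b\ge12.5;\qquad\partial_a\theta=0\ \text{ if }a>2.5.\tag{5.1}$$

Between the midpoints of the two segments, let $\psi_0$ be $\theta$ plus a constant. On the first and last half-segments, let $\psi_0$ be the coordinate along the segment plus a constant. By (5.1), the constants can be chosen so that $\psi_0(0)=0$ and neighboring formulas agree within distance $7$ of each midpoint.

Along the polygon, $\psi_0$ is $1$-Lipschitz and loses $10$ against arc length at each corner. Hence $\psi_0(40p_i)\ge30i$, and

$$|\psi_0(40p_i)-\psi_0(40p_j)|\le40|i-j|\le C|p_i-p_j|^2.$$

*Extension.* Wells's theorem gives a function $\Phi$ with $C$-Lipschitz gradient such that $\Phi=\psi_0$ and $\nabla\Phi=0$ at the points $40p_i$. In particular, $|\Phi(\xi)|\le C|\xi|^2$ and $|\nabla\Phi(\xi)|\le C|\xi|$. Multiply $\Phi$ by a cutoff function at scale $C\sqrt T$ that equals $1$ on $\mathcal T_5$. The gradient remains $C$-Lipschitz, and now $|\Phi|\le CT$.

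Put $\psi_0=\Phi$ outside $\mathcal T_5$. Then $|\psi_0-\Phi|\le C$ everywhere. Let $\psi$ be the convolution of $\psi_0$ with a fixed smooth probability density supported in $[-\frac12,\frac12]^D$. Writing $\psi_0=\Phi+(\psi_0-\Phi)$ gives the bounds on $\psi$ and $\nabla^2\psi$.

*Confinement.* We show by induction that the sequence stays in $\mathcal T_4$. A step that starts in $\mathcal T_4$ stays in $\mathcal T_5$, so it changes $\psi_0$ by at most its length. Thus $\psi_0\le T$ along the sequence. By the choice of $J$, the sequence is far from the end of the polygon.

Consider a point of $\mathcal T_4$ in the tubes adjoining a corner $Q$, between their midpoints. There $\nabla\psi$ is a convex combination of $e$, $e'/5$, and $e'$. Only $a$ and $b$ can change in the next step, and they can only increase. If $a<-4$, then (5.1) gives $\nabla\psi=e$, so $b$ does not change. If $|a|\le4$, then (5.1) shows that $a$ changes only when $a<3$, so $|a|\le4$ also after the step. In both cases the new point is in $\mathcal T_4$. On the first half-segment, only the coordinate along the segment changes.

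This proves (a) and (b). Since neighboring formulas overlap, the gradients at two consecutive points are convex combinations of the same three vectors. This proves (c). □

*Proof of Theorem 5.1.* Multiplying all $f_i$ and $\rho_i$ by a common positive number does not change the runs. We may therefore assume that $L$ is a sufficiently large absolute constant.

Let $n_0=2D$ and $B=\lfloor n/D\rfloor-1\ge n/(3D)$. Let $u\in\mathbb R^D$ consist of the first $D$ variables. From the other variables form $D$ blocks of size $B$, and let $v\in\mathbb R^D$ be the vector of block averages. Any remaining variables are unused. Put

$$\delta=10\varepsilon,\qquad\eta=\delta\min\{1,\sqrt{40R^2/B}\},\qquad A=c'\Delta,$$

where $c'$ is a small absolute constant. If $c$ is small enough, then $\delta^2\le A$. Let $\psi_u$ and $\psi_v$ be given by Lemma 5.3 with $T=A/\eta^2$ and $T=A/\delta^2$, respectively. Define

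$$f_0=6\operatorname{dist}(u,E)^2+6|v|^2,\qquad f_1=C_1-f_0-\eta^2\psi_u(u/\eta)-\delta^2\psi_v(v/\delta),$$

and take $a_0=a_1=1$ and $c_1=2$. Choose $C_1$ so large that all linearizations of $f_1$ at points of $X$ are positive on $X$. Then $g_1>0$ in every subproblem, so the subproblem minimizes $g_0+g_1$, and

$$F=f_0+f_1=C_1-\eta^2\psi_u(u/\eta)-\delta^2\psi_v(v/\delta).$$

Averaging does not increase the maximum norm, so the problem is $L$-smooth. For small $c'$ we have $F(0)-F^*\le CA\le\Delta$. Also, $\|u\|_\infty,\|v\|_\infty\le C\sqrt A\le\frac14$ whenever (a) applies to $u/\eta$ and $v/\delta$.

For a step $d$ of a run, let $d_u$ and $d_v$ be the changes in $u$ and $v$, with maximum norms $U$ and $V$. We claim that each of the first $\lfloor A/\eta^2\rfloor$ steps satisfies

$$U\le\eta,\qquad V\le\eta^2/\delta.\tag{5.2}$$

Assume this for all earlier steps. By Lemma 3.1, the sequences $u^{(k)}/\eta$ and $v^{(k)}/\delta$ are then guided by $\psi_u$ and $\psi_v$. Their lengths are at most $A/\eta^2$ and $A/\delta^2$. Hence Lemma 5.3 applies at the current point $x$.

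By (b), $d_u$ has at most two nonzero entries. For a triple $t$ with a zero entry, $|t|^2-\frac13(t_1+t_2+t_3)^2\ge\frac13|t|^2$. It follows that $\operatorname{dist}(d_u,E)^2\ge U^2/3$. Acceptance for $i=0$ and convexity of $g_1$ now give

$$
\begin{aligned}
g_0(x+d)&\ge f_0(x)+\nabla f_0(x)d+2U^2+2V^2,\\
g_1(x+d)&\ge f_1(x)+\nabla f_1(x)d.
\end{aligned}
$$

The sum of the left sides is at most $F(x)$. Using (b) again,

$$2U^2+2V^2\le-\nabla F(x)d\le\eta U+\delta V.\tag{5.3}$$

In particular, $U,V\le\delta$. This proves (5.2) when $\eta=\delta$.

Otherwise $\eta^2=40R^2\delta^2/B$. By (b), some component $j$ of $u$ has $|\gamma_j|\ge\eta/10$. By (a), $\operatorname{dist}(u,E)\le C\eta$, and hence $\beta_j\le C\eta$. If $c$ is small, then $\delta/\sigma_{\min}$ is so small that (3.3) applies and $6\beta_jU/\sigma_{\min}\le\eta/20$. Thus

$$\frac1\rho\le\frac{40U}{\sigma_{\min}^2\eta}.$$

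Every variable in a block has a derivative of size at most $\delta/B$. By (3.2),

$$V\le\frac{\sigma_{\max}^2\delta}{B\rho}\le\frac{40R^2\delta}{B\eta}\,U=\frac\eta\delta\,U.$$

Inserting this in (5.3) gives $U\le\eta$, and (5.2) is proved.

Lemma 5.3 therefore applies to the first $\lfloor A/\eta^2\rfloor+1$ iterates. At each of them, move all block variables to the appropriate bounds in the linearized problem. This shows that

$$\chi(x)\ge(1-\|v\|_\infty)\,\delta\,\|\nabla\psi_v(v/\delta)\|_1\ge\tfrac3{20}\delta>\varepsilon.$$

Finally,

$$\frac A{\eta^2}=\frac A{100\varepsilon^2}\max\Big\{1,\frac B{40R^2}\Big\}\ge c\Big(1+\frac n{R^2}\Big)\frac{L\Delta}{\varepsilon^2}.\qquad\square$$

On $X$, the rule in section 6 of [14] starts with $\sigma_j=1$ and keeps $\sigma_j$ in $[0.02,20]$. It decreases $\sigma_j$ only after two consecutive steps of opposite signs in $x_j$.

**Corollary 5.4.** *Use any of the four methods with the parameter rules of [14], with the safeguard $0.02$ replaced by any number in $[0,1]$. Let $n\ge n_0$, $\Delta\le L$, and $0<\varepsilon\le c\Delta$. Then some $L$-smooth problem with $m=1$ and initial gap at most $\Delta$ has $\chi(x^{(k)})>\varepsilon$ for all $k\le cnL\Delta/\varepsilon^2$.*

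*Proof.* Take the problem of Theorem 5.1 for the interval $[1,20]$. As long as all $\sigma_j$ have stayed in this interval, the proof above applies. By Lemmas 3.1 and 5.3(c), no variable makes consecutive steps of opposite signs. Thus no $\sigma_j$ is decreased, and the result follows by induction. □

## 6. Two convex test problems.

The problem in section 5 is nonconvex, and it uses a cancellation between $f_0$ and $f_1$. We now show that growth with $n$ occurs also for convex problems with $m=0$. Problem 1 adapts the chain construction of Guzmán and Nemirovski [9]. Problem 2 is the discretization of one fixed quadratic functional.

### 6.1. A smooth maximum which is used in Problem 1.

Let $p=\lceil\ln(n+1)\rceil+2$ and $\delta>0$. For a vector $t$ with at most $n+1$ entries, define $S_\delta(t)$ by the equation

$$\sum_j\zeta_j^p=1,\qquad\zeta_j=\max\{0,\ 1+(t_j-S_\delta(t))/\delta\}.$$

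Then $\max t\le S_\delta(t)\le\max t+\delta$, and $\zeta_j=0$ whenever $t_j\le\max t-\delta$. The implicit function theorem shows that $S_\delta$ is $C^2$, with $\partial_jS_\delta=\zeta_j^{p-1}/\sum_l\zeta_l^{p-1}$ and

$$d^T\nabla^2S_\delta\,d=\frac{p-1}\delta\cdot\frac{\sum_j\zeta_j^{p-2}(d_j-\nabla S_\delta d)^2}{\sum_j\zeta_j^{p-1}}.$$

Here $\sum_j\zeta_j^{p-1}\ge1$, and Hölder's inequality gives $\sum_j\zeta_j^{p-2}\le(n+1)^{2/p}\le e^2$. Hence

$$0\le d^T\nabla^2S_\delta\,d\le(30p/\delta)\|d\|_\infty^2.\tag{6.1}$$

### 6.2. Problem 1.

**Theorem 6.1.** *Let $n\ge2$ and $0<\varepsilon\le cL\sigma_{\min}^2/\ln n$. There is a convex $L$-smooth problem with $m=0$ on which every run from $0$ satisfies $F(x^{(k)})-F^*>\varepsilon$ for all*

$$k\le c\min\Big\{n,\ \Big(\frac{nL}{R^2\varepsilon\ln n}\Big)^{1/3}\Big\}.\tag{6.2}$$

*Proof.* Assume $L=1$. Let $T$ be the integer part of the right side of (6.2). We may assume that $1\le T\le n/2$. Let $u$ consist of the first $T$ variables, and let $v$ be the average of the others. Put

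$$r=\sqrt{60p\varepsilon},\qquad\delta=\frac r{2T},\qquad\nu=\frac\delta{60p}\le\frac\varepsilon{2r}.$$

Define $f_0=4\varepsilon v+h(u)$, where

$$h(u)=\nu S_\delta\big((-u_j-j\delta)_{j\le T}\big)+\frac\varepsilon rS_r\big(0,(\pm u_j-2r)_{j\le T}\big).$$

By (6.1), $f_0$ is convex and $1$-smooth. Along a run,

$$0\ge f_0(0)\ge f_0(x)\ge-4\varepsilon-\nu(\|u\|_\infty+\delta)+\frac\varepsilon r(\|u\|_\infty-2r).$$

Hence $\|u\|_\infty\le13r$. For small $c$ we have $26r\le\sigma_{\min}/12$, so (3.4) applies to every component of $u$.

If $u_j=0$ for all $j\ge k$, then $\partial_jh(u)=0$ for all $j>k$. By Lemma 3.1 and induction, $u_j^{(k)}=0$ for $j\ge k$. For $k\le T$ it follows that $h(u^{(k)})\ge-\nu T\delta=-\nu r/2$, whereas $h(r,\dots,r)\le-\nu r$.

Convexity now gives $\|\nabla h(u^{(k)})\|_1\ge\nu/28$. So some component of $u$ has $|\gamma_j|\ge\nu/(28T)$, and (3.4) yields

$$\sigma_{\min}^2/\rho\le CrT/\nu\le CpT^2.$$

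By (3.2), $v$ changes by at most $CR^2\varepsilon pT^2/n$ in each step. For small $c$, this implies $v^{(k)}\ge-\frac12$ for $k\le T$. The optimal value of $v$ is $-1$, so $F(x^{(k)})-F^*\ge2\varepsilon$. □

For a fixed interval and $\varepsilon$ a small multiple of $L/\ln n$, every run thus needs $\Omega(n^{1/3})$ iterations. The Frank–Wolfe method needs only $O(\ln n)$ iterations at this accuracy [10].

### 6.3. Problem 2.

Minimize $\int_0^1t^{-3/4}x(t)^2\,dt$ over functions with $|x(t)|\le1$ that are constant on $n$ equal cells. Thus $f_0(x)=\sum_jb_jx_j^2$, where $b_j$ is the integral of $t^{-3/4}$ over the $j$th cell. Since $\sum_jb_j=4$, the problem is $8$-smooth for every $n$.

**Theorem 6.2.** *There are $r,c_*>0$, depending only on $\sigma_{\min}$ and $\sigma_{\max}$, such that every run on Problem 2 from $(r,\dots,r)$ satisfies $f_0(x^{(k)})\ge f_0(x^{(1)})/8$ for all $k\le c_*\ln n$.*

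*Proof.* Let $r\le\sigma_{\min}/100$ and $Q=R^2\sigma_{\min}/r$. Put $\alpha_j=nb_j$, so that $(j/n)^{-3/4}\le\alpha_j\le4(j/n)^{-3/4}$. If step $k$ uses the parameter $\rho$, put $\tau_k=2\sigma_{\max}^2/(n\rho)$. Let

$$s_k=n^{-3/4}+\sum_{i<k}\tau_i.$$

By Lemma 3.1, $r(1-s_k\alpha_j)\le x_j^{(k)}\le r$ whenever $s_k\alpha_j\le\frac12$. Comparison with an integral then gives

$$\sum_jb_j\max\{0,\,r^2-(x_j^{(k)})^2\}\le r^2\sum_jb_j\min\{1,2s_k\alpha_j\}\le Cr^2\min\{1,s_k\}^{1/3}.\tag{6.3}$$

Let $\mu=\min\{1,\tau_k/Q\}$, and suppose that $\mu\ge64s_k$. Consider the indices with $16s_k^{4/3}\le j/n\le\mu^{4/3}$. Their cells cover $[\mu^{4/3}/16,\ \mu^{4/3}/2]$, so their weights $b_j$ sum to at least $\mu^{1/3}$. They satisfy $x_j^{(k)}\in[r/2,r]$ and $\alpha_j\ge1/\mu$.

If one of them had $|d_j|\le\sigma_{\min}/12$, then (3.4) would give

$$|d_j|\ge\tau_k\alpha_jr/(8R^2)\ge\sigma_{\min}/8,$$

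which is impossible. So all of them have $|d_j|>\sigma_{\min}/12$, and hence $(x_j^{(k+1)})^2-r^2\ge\sigma_{\min}^2/200$.

On the other hand, $f_0(x^{(k+1)})\le f_0(x^{(1)})$ and $\min\{1,s_{k+1}\}\le2Q\mu$. Applying (6.3) to $x^{(k+1)}$ gives

$$\sigma_{\min}^2\le Cr^2Q^{1/3}=Cr^{5/3}(R^2\sigma_{\min})^{1/3}.$$

Fix $r$ so small that this is false. Then $\mu<64s_k$ at every step.

Consequently, $s_{k+1}\le(1+64Q)s_k$ as long as $s_k\le1/64$. Since $s_1=n^{-3/4}$, there is a $c_*>0$ such that $s_k\le1/64$ for $k\le c_*\ln n$. For these $k$ we have $x_j^{(k)}\ge r/2$ whenever $j/n\ge1/16$. Thus $f_0(x^{(k)})\ge r^2/2=f_0(x^{(1)})/8$. □

## 7. Conclusions.

Under smoothness in the maximum norm, the convergence theorem for the four standard CCSA methods has no version that is uniform in $n$ for a fixed interval of asymptote distances. In the range of Theorem 5.1, the optimal worst-case iteration count has order $(1+n/R^2)L\Delta/\varepsilon^2$. For fixed $\sigma_{\min}$, mesh independence therefore requires $\sigma_{\max}$ to grow at least like $\sqrt n$. With the rule (4.1), this growth is also sufficient.

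These are worst-case results with unoptimized constants, and they do not conflict with the slowly growing iteration counts reported in [14]. After division by $n$, the test problems there satisfy the stronger bound $|d^T\nabla^2f_id|\le C|d|^2/n$, which keeps the curvature from concentrating in a few variables.

For convex problems, a gap remains between the exponent $1/3$ in Theorem 6.1 and the exponent $1$ in Theorem 4.1. We have also not proved a lower bound for compliance minimization itself.
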